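# The Optimal Trade-off between Messages and Samples in Collaborative Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Devices in an Internet of Things (IoT) network can blacklist poor channels sooner if they collaborate, but every message costs energy. We determine the optimal trade-off between these two resources when $N$ randomly active players look for $m$ $(\epsilon,m)$-best arms among $K$, with failure probability $\delta$. Let $H=K\log(m/\delta)$. For equal active rates, bounded load, small $\epsilon$ and any budget of $M\ge Cm$ expected messages, the minimax sample complexity is
$$\Theta\left(\frac1{\epsilon^2}\left[H+N\,\frac{\log^2\big(1+\sqrt{H/M}\big)}{\log(2+N/M)}\right]\right).$$
We obtain the corresponding formula for arbitrary active rates. In particular, $O(m)$ messages in total give the centralized sample complexity to as many as $H/\log(H/m)$ players, although most of them never send anything. The upper bound uses only votes that name one arm. The lower bound allows messages of unlimited length, full interaction and any use of timing and silence, provided that collisions are not used as hidden messages.

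**Keywords:** Multi-player multi-armed bandits, Explore-$m$, communication cost, lower bounds

## 1. Introduction

### 1.1. Background and Motivation

Dakdouk et al. (2020) model channel blacklisting as a collaborative Explore-$m$ problem. Many players, each active at random times, share $K$ Bernoulli arms without sensing collisions, and exchange messages through a gateway. The stated objective is to use few samples while keeping the number of messages under control. Their algorithm eliminates an arm once enough players have voted against it. Each voter, however, first solves the whole problem at a lower confidence level. The time guarantee is therefore that of a single player, up to logarithmic factors.

This leaves the central question open: *how fast can a network explore if it may send only $M$ messages?*

It is natural to expect that $M$ messages can pool the samples of about $M$ players, and so give a speed-up of about $M$. This is far from true. If a player speaks only when her observations are extreme, then her silence is also a report. We determine the optimal time up to a constant factor, simultaneously in $K,m,\delta,\epsilon,N,M$ and the active rates. For equal rates, the answer has three features.

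- A budget of $O(m)$ messages gives a linear speed-up to $H/\log(H/m)$ players. For the best arm, a *constant* number of messages is enough for $K/\log K$ players.
- In a large network, raising the budget from $O(m)$ to $H$ gains only a factor of order $\log^2(H/m)$.
- For $H\le M\le N$, the optimal speed-up is of order $M\log(2N/M)$, however long the messages are.

### 1.2. Related Work

For one player, Median Elimination (Even-Dar et al., 2006) finds an $\epsilon$-optimal arm with probability $1-\delta$ within $O(K\epsilon^{-2}\log(1/\delta))$ pulls. Halving (Kalyanakrishnan and Stone, 2010) solves Explore-$m$ with $O(H/\epsilon^2)$ pulls, and Kalyanakrishnan et al. (2012) prove that this is optimal. We use the first algorithm as a subroutine, the elimination argument of the second, and the hard instances of the third work.

Quorum voting among asynchronous players is due to Féraud et al. (2019), and Dakdouk et al. (2020) extend it to Explore-$m$ with collisions. Both use about $K\log(1/\delta)$ votes when the local confidence level is constant. Neither gives a lower bound that depends on the number of messages.

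Hillel et al. (2013), Tao et al. (2019) and Karpov et al. (2020) count rounds of communication. The closest result on its volume is that of Karpov and Zhang (2023), who work with instance-dependent complexities. They obtain a speed-up $\Omega(N/\log^2K)$ with $O(N\log^2K+m)$ words, and show that a speed-up $\beta$ needs $\Omega(\beta+m)$ bits. Their lower bound charges every agent that takes part. It does not apply when players share a clock and hear a gateway, and our results show that its conclusion fails there by a polynomial factor. We borrow their idea of eliminating arms locally before doing so globally.

Letting only the most informative nodes speak is an established idea in distributed detection, under the names of censoring (Rago et al., 1996) and ordered transmissions (Blum and Sadler, 2008). Braca et al. (2011) show that one transmission can give a consistent test between two hypotheses. Our sweeps are ordered transmissions, combined with a two-sided check that makes them optimal for many arms with unknown means. Our lower bound starts from the product structure of transcripts, as does that of Braverman et al. (2016). Their bounds count bits, whereas we must bound the information in a transcript by the number of players who speak.

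Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives its guarantees and the matching lower bound. Section 5 works out the regimes of the trade-off, and Section 6 lists open questions. All proofs are in Appendix A.

## 2. Collaborative Exploration Problem with a Message Budget

**Players and arms.** In each slot, player $n\in\{1,\dots,N\}$ is active with probability $p_n$, independently of everything else. We order the rates as $p_1\ge\dots\ge p_N>0$ and write $P_J=p_1+\dots+p_J$. An active player must play one of the $K$ arms. If she is alone on arm $k$, she observes a fresh Bernoulli$(\theta_k)$ reward. Otherwise she observes $0$. Observations are private and collisions are not sensed. Arm $k$ is *$(\epsilon,m)$-best* if $\theta_k\ge\theta_{(m)}-\epsilon$, where $\theta_{(m)}$ is the $m$-th largest mean.

**Messages.** After playing, an active player may send a message on an ALOHA control channel. It is delivered if it is the only message of the slot, and the gateway then relays it to everybody. Every attempt counts as one message. The players share a slot counter and a random seed. The stopping time and the output are determined by these and by the delivered messages.

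**Assumption 1 (Known network).** *Each player knows her index and all parameters except the means.*

**Assumption 2 (Bounded load).** *$\prod_n(1-p_n)\ge\rho$ for a constant $\rho>0$.*

**Assumption 3 (No hidden messages).** *The set of players who collide in a slot is determined by the activations, the random coins and the earlier messages.*

Dakdouk et al. (2020) collect the rates in a preliminary phase, with one delivered message per player. This registration does not depend on the channels, and we do not count it. Assumption 2 allows any number of players, for instance $p_n=1/N$ with $N\ge2$. Assumption 3 makes the count of messages meaningful, since deliberate collisions can carry bits (Boursier and Perchet, 2019). It holds for our algorithm and for uniform sampling over a public set of arms.

**Definition 1 (Optimal time).** *A protocol has budget $M$ if, for every $\theta\in[0,1]^K$, it sends at most $M$ messages in expectation and outputs $m$ $(\epsilon,m)$-best arms with probability at least $1-\delta$. We let $T^*(M)$ be the infimum, over these protocols, of the worst-case expected number of slots.*

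By Wald's identity, the optimal sample complexity is $P_NT^*(M)$. Throughout, $1\le m\le K/2$, $\delta\le1/16$, $M\ge1$, and
$$H=K\log\frac m\delta,\qquad a=\log\Big(1+\sqrt{H/M}\Big),\qquad \Gamma=\log\frac{NKM}{\delta}.$$
We work in the high-accuracy regime
$$\epsilon\le c_0\min\{1,H/M\}/\Gamma^5,\tag{1}$$
where $c_0$ is a small absolute constant. The symbols $O,\Theta,\lesssim,\asymp$ hide constants that depend only on $\rho$.

**Definition 2 (Complexity of the network).**
$$\Psi(M)=\min_{1\le J\le N}\ \frac1{P_J}\left(H+\frac{J\,a^2}{\log(2+J/M)}\right).\tag{2}$$

## 3. Collaborative Best Arms Identification by Ordered Votes

The players first collect many rough estimates of each arm, called ballots. A public threshold then descends, and a ballot is announced when the threshold reaches it. Good arms tend to be named first, and most ballots are never announced.

One vote may be a fluke, and a large quorum for every arm would be too expensive. We therefore also run the threshold upwards. Silence during the descent bounds a mean from above, and silence during the ascent bounds it from below. A large quorum is called only in the rare case where the two bounds are far apart.

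Below, $C_1,\dots,C_4$ are large absolute constants, chosen in this order.

### 3.1. Communication Protocol

**Workers.** Fix $J$ attaining the minimum in (2), and let $r=P_J/(2J)$. Since $\sum_{n\le J}\lfloor p_n/r\rfloor\ge J$, we can create $J$ *workers* so that player $n$ hosts at most $\lfloor p_n/r\rfloor$ of them. When active, she acts for at most one of her workers, each with probability $r/p_n$. Every worker thus has rate $r$. One fixed arm is the *parking arm*. It is played by every active player who has nothing to sample.

**Ballots.** Given $t>0$, a *window* lasts a Poisson number of slots of mean $t/(r\rho)$, drawn from the seed. During a window, each worker samples at most one arm. She knows the probability $\rho'\ge\rho$ that her pull avoids a collision, and she records each success with probability $\rho/\rho'$. Her *ballot* is the number of recorded successes, plus independent Poisson$(t)$ and Uniform$(0,1)$ variables.

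Let $\nu_x$ be the law of Poisson$(t(1+x))+$Uniform$(0,1)$. Lemma 1 shows that the ballots of arm $k$ are independent with law $\nu_{\theta_k}$.

**Levels.** Given $\eta\le1/8$ and $q\in(0,1)$, the *levels* are the multiples of $\eta$ in $[-1/2,3/2]$. A ballot is *high at $x$* if it lies in the upper tail of $\nu_x$ of mass $q$. It is *low at $x$* if it lies in the lower tail of mass $q$. By convention, all ballots are high at the bottom level and low at the top level. We define

- $U_k(j)$: the largest level at which at least $j$ ballots of arm $k$ are high;
- $V_k(j)$: the smallest level at which at least $j$ ballots of arm $k$ are low.

**Sweeps.** Suppose that each worker holds at most $w$ ballots. A *descending sweep with quorum $j$* over a set of arms visits the levels from top to bottom. A ballot of one of these arms is *pending* if it is high at the current level, it has not been delivered in this sweep, and its arm has fewer than $j$ votes in this sweep.

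Each level consists of $w$ periods of $\lceil C_3\Gamma/(r\rho)\rceil$ slots. In period $i$, a worker whose $i$-th ballot is pending sends a *vote*, namely the index of its arm, whenever she is active. An *ascending sweep* goes from bottom to top and uses low ballots.

A sweep is *regular* if no ballot is still pending at the end of its period. In a regular sweep, the $j$-th vote for arm $k$ arrives at level $U_k(j)$ (descending) or $V_k(j)$ (ascending), so this number becomes public. If an irregular sweep makes a later step impossible, the protocol stops with an arbitrary output.

### 3.2. Elect Subroutine

The subroutine keeps $m'$ arms from a set $S$ of $K'$ arms. Its other inputs are an accuracy $\eta$, a confidence exponent $L$ and a budget $B$. It sets
$$s=\lceil B/K'\rceil,\qquad R=\max\{500s,\lceil J/K'\rceil\},\qquad Q=\min\big\{\max\{s,\lceil C_1L\rceil\},\lfloor R/500\rfloor\big\},$$
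$$q=Q/R,\qquad \ell=\log(1/q),\qquad a'=\log\big(1+\sqrt{K'L/B}\big),$$
$$t=\frac{C_2}{\eta^2}\left(\frac LR+\frac{a'^2}{a'+\ell}\right)+C_2\Gamma.$$
Here $s$ is the small quorum and $Q$ the large one, with $s\le Q\le R/500$. Arm $k$ is *loose* if $U_k(s)-V_k(s)>4\eta$. Its *score* $v_k$ is $U_k(Q)$ if it is loose, and $U_k(s)$ otherwise.

> **Algorithm 1:** Elect$(S,m',\eta,L,B)$
>
> 1. Collect $R$ ballots for each arm of $S$, using $w=\lceil K'R/J\rceil$ windows.
> 2. Run a descending sweep over $S$ with quorum $s$. Stop it when $\min\{K',m'+\lceil B\rceil\}$ arms have reached the quorum. These arms form the *shortlist*.
> 3. Run an ascending sweep over the shortlist with quorum $s$.
> 4. Run a descending sweep over the loose arms of the shortlist with quorum $Q$.
> 5. If the shortlist differs from $S$ and has fewer than $m'$ arms that are not loose, repeat lines 2–4 once, with the same ballots, shortlisting all of $S$.
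> 6. Return $m'$ shortlisted arms with the highest scores.

### 3.3. The Ordered Voting Algorithm

Let $L_0=\log(8m^2/\delta)$ and $\kappa_i=8^{1-i}\min\{K,M/L_0\}$. Let $G$ be the smallest multiple of $J$ that is at least $4m^2/\delta$, and write $\log^+=\max\{0,\log\}$.

> **Algorithm 2:** OrderedVoting$(M)$
>
> 1. Let $S$ contain all arms except the parking arm.
> 2. If $|S|>G$, split $S$ at random into $G$ groups whose sizes differ by at most one, and give $G/J$ groups to each worker. She runs Median Elimination with parameters $(\epsilon/4,\delta/(16m))$ on each of her groups. This step lasts $\lceil 2D/r\rceil$ slots, where $D=\lceil C_4KL_0/(J\epsilon^2)\rceil$. Replace $S$ by the $G$ winners.
> 3. For $i=1,2,\dots$, ending with the first $i$ such that $\kappa_i\le m$:
> $$S\leftarrow\text{Elect}\Big(S,\ \min\{|S|,2m+\lfloor\kappa_i\rfloor\},\ \frac{\epsilon}{100i^2},\ L_0+i+\log^+\frac{|S|}{\kappa_i},\ 2^{1-i}M\Big).$$
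> 4. Return Elect$(S\cup\{\text{parking arm}\},\,m,\,\epsilon/100,\,L_0+1,\,M)$.

Three details complete the description.

- In line 2, a worker who finishes early keeps playing her own arms. One who does not finish picks arbitrary winners.
- The winners of line 2 are not announced. In the first call to Elect, each worker collects all the ballots of her own winners, which takes exactly $K'R/J$ windows. Nobody else plays these arms, so $\rho'=1$.
- Every arm returned by Elect has been named in a vote. Later calls therefore work on public sets, whose ballots are spread evenly over the workers.

## 4. Analysis of the Algorithm

Theorems 1 and 2 bound the two costs of Algorithm 2. Theorem 3 shows that no protocol achieves a better trade-off. All statements assume (1).

**Theorem 1 (Correctness and communication cost).** *OrderedVoting$(M)$ outputs $m$ $(\epsilon,m)$-best arms with probability at least $1-\delta$. It sends $O(m+M)$ messages in expectation, retransmissions included.*

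**Theorem 2 (Time and sample complexity).** *OrderedVoting$(M)$ stops after $O(\Psi(M)/\epsilon^2)$ slots in expectation. Hence it uses $O(P_N\Psi(M)/\epsilon^2)$ samples in expectation.*

**Theorem 3 (Lower bound).** *There is an absolute constant $c_1>0$ such that $T^*(M)\ge c_1\Psi(M)/\epsilon^2$ for every $M\ge1$. This remains true without Assumption 2, with reliable messages of unlimited length, and when $M$ bounds only the expected number of players who ever speak.*

The proof of Theorem 3 also covers the model without collisions, where Assumption 3 is vacuous.

**Corollary 1 (Optimal trade-off).** *There is a constant $C$, depending only on $\rho$, such that for every $M\ge Cm$,*
$$T^*(M)\asymp\frac1{\epsilon^2}\min_{1\le J\le N}\frac1{p_1+\dots+p_J}\left(H+J\,\frac{\log^2\big(1+\sqrt{H/M}\big)}{\log(2+J/M)}\right).$$

## 5. Regimes of the Trade-off

We illustrate Corollary 1 with equal rates $p_n=p$.

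**Corollary 2 (Equal rates).** *For $M\ge Cm$, the optimal sample complexity is*
$$\Theta\left(\frac1{\epsilon^2}\Big[H+\frac{Na^2}{\log(2+N/M)}\Big]\right).$$
*It has the centralized order $H/\epsilon^2$ if and only if $N=O\big(M+H/\log(2+H/M)\big)$.*

A player working alone needs $\Theta(H/(p\epsilon^2))$ slots. Dividing this by $T^*(M)$ gives the optimal speed-up. For a large network, $N\ge H^2$, and $M\ge Cm$, it is as follows.

| Budget | Order of the optimal speed-up |
|---|---|
| $M\le H$ | $H\log N/\log^2(2H/M)$ |
| $H\le M\le N$ | $M\log(2N/M)$ |
| $M\ge N$ | $N$ |

For comparison, take $m=1$ and $N\ge H$. With a constant local confidence level, Dakdouk et al. (2020) state a bound of $O(K\log K/(p\epsilon^2))$ slots, using $O(H)$ votes. With a budget of that order, the optimal time is $\Theta(1/(p\epsilon^2\log(2+N/H)))$. With a constant budget, it is still $O(\log H/(p\epsilon^2))$.

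## 6. Conclusions and Perspectives

We have determined, up to a constant factor, how the sample complexity of collaborative Explore-$m$ depends on the number of messages, for every profile of active rates with bounded load. Votes that name one arm are optimal once their timing is chosen well.

Several cases remain open. For $M<Cm$, Theorem 3 holds but we have no matching algorithm. We do not treat accuracies outside (1), unbounded loads, or budgets that must hold on every run. We have not tried to optimize the constants, which are too large for direct deployment. It would also be useful to remove the registration of the rates and to obtain instance-dependent bounds.

## Appendix A. Proofs

We have $H/M=(e^a-1)^2$ and $e^a-1\ge ae^{a/2}$. Together with the concavity of $\log(1+x)$, this gives
$$\min\{1,H/M\}\lesssim a^2,\qquad a^2e^a\le H/M\le e^{2a}.\tag{3}$$
The same inequalities relate $a'$ to $K'L/B$.

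### A.1. Distribution of the Ballots

**Lemma 1.** *The ballots of arm $k$ are independent with law $\nu_{\theta_k}$.*

**Proof.** In each slot of a window, each worker on arm $k$ records a success with probability $r\rho\theta_k$. Two such workers never do so in the same slot, because they either share a host or would collide. The slots are i.i.d. and their number is Poisson. By Poisson splitting, the counts are independent Poisson$(t\theta_k)$ variables. Different windows are independent. ∎

Ballots of different arms may be dependent. We never use independence across arms.

**Lemma 2.** *There are absolute constants $c,C_0>0$ with the following property. Let $q=e^{-\ell}\le1/500$, $t\ge C_0\ell$, $\eta\le1/8$, $x\in[-1/2,3/2]$ and $b=\eta\sqrt{t\ell}$. Let $E$ be the upper ($\sigma=1$) or lower ($\sigma=-1$) tail of $\nu_x$ of mass $q$.*

1. *If $\sigma(\theta-x)\le-\eta$, then $\nu_\theta(E)\le q\,e^{-c(b+\eta^2t)}$.*
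2. *If $\sigma(\theta-x)\ge\eta$, then $\nu_\theta(E)\ge q(1+c\min\{1,b\})$.*
3. *If $\sigma(\theta-x)\ge\eta$ and $\eta^2t\ge C_0\ell$, then $\nu_\theta(E^c)\le e^{-c\eta^2t}$.*

**Proof.** The probability $\nu_\theta(E)$ is nondecreasing in $\sigma\theta$, so we may take $|\theta-x|=\eta$. Put $\mu=t(1+x)\in[t/2,5t/2]$ and $\Delta=\sqrt{t\ell}/4$. Let $j$ denote the Poisson part of a ballot, which is its integer part.

We first locate $E$. For $C_0$ large, there are at least $\sqrt\mu/2$ integers $j$ with $\Delta\le\sigma(j-\mu)\le\Delta+\sqrt\mu$, and they all lie in $[\mu/2,3\mu/2]$. We use $j!\le e\sqrt j(j/e)^j$ and $j\log(j/\mu)-j+\mu\le(j-\mu)^2/\mu$. Each of these integers then has probability at least
$$\frac{e^{-(j-\mu)^2/\mu}}{e\sqrt j}\ge\frac{e^{-\ell/4-3}}{\sqrt{3\mu/2}}.$$
Their total mass is at least $e^{-4-\ell/4}$, which exceeds $q$ because $\ell>6$. Tails are nested, so $\sigma(j-\mu)\ge\Delta$ on $E$.

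The log-likelihood ratio of Poisson$(\mu(1+u))$ to Poisson$(\mu)$ is
$$(j-\mu)\log(1+u)-\mu\big(u-\log(1+u)\big).\tag{4}$$
For $|u|\le1/4$, we have $|\log(1+u)|\ge|u|/2$ and $u^2/3\le u-\log(1+u)\le u^2$. Let $u_0=t\eta/\mu\in[2\eta/5,2\eta]$.

For part 1, take $u=-\sigma u_0$. On $E$, (4) is at most $-\Delta u_0/2-\mu u_0^2/3\le-(b+\eta^2t)/20$.

For part 2, monotonicity lets us take the smaller shift $u=\sigma u_1$, with $u_1=\min\{u_0,\Delta/(4\mu)\}$. On $E$, (4) is at least
$$\Delta u_1/2-\mu u_1^2\ge\Delta u_1/4\ge\min\{b/40,\ell/640\}.$$

For part 3, let $F=\{\sigma(j-\mu)\ge t\eta/2\}$. Poisson Chernoff bounds give $\nu_x(F)\le e^{-c\eta^2t}$ and $\nu_\theta(F^c)\le e^{-c\eta^2t}$. For $C_0$ large, the first bound is below $q$, so $F\subseteq E$. ∎

### A.2. Guarantees of the Elect Subroutine

**Lemma 3.** *Let $m'\le K'$, $\eta\le1/8$, $L\ge1$ and $1\le B\le M$. Suppose that $K'\le J$ or $L\ge\log K'$. Conditionally on the past, a call to Elect has the following properties.*

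*(a) For each $k\in S$, $\mathbb P(|v_k-\theta_k|>6\eta)\le e^{-L}$.*

*(b) With probability at least $1-e^{-3\Gamma}$, it returns $m'$ arms with the highest scores in all of $S$.*

*(c) It sends $O(m'+B)$ messages in expectation.*

*(d) Its expected duration is at most a constant times*
$$\frac1{r\eta^2}\left(\frac{K'L}J+\frac{a'^2}{\log(2+J/B)}\right)+\frac{\Gamma}{r\eta}\left(1+\frac{K+M}J\right).\tag{5}$$

**Proof.** We have $6<\ell\le\log\max\{500,N\}\lesssim\Gamma$, so Lemma 2 applies. The definition of $t$ gives
$$b^2\ge\frac{C_2a'^2\ell}{a'+\ell}\ge\frac{C_2}2\min\{1,a'^2\},\qquad b+\eta^2t\ge\sqrt{C_2}\,a'.\tag{6}$$
For the last inequality, put $y=\ell/(a'+\ell)$, and add $b\ge\sqrt{C_2}\,a'y$ to $\eta^2t\ge C_2a'(1-y)$.

Fix an arm $k$. Let $x_+$ be the smallest level at least $\theta_k+\eta$, and $x_-$ the largest level at most $\theta_k-\eta$. Both are within $2\eta$ of $\theta_k$, and neither is the top or bottom level.

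*(a)* Consider four bad events for the ballots of arm $k$:

- at least $Q$ are high at $x_+$;
- at least $Q$ are low at $x_-$;
- fewer than $Q$ are high at $x_-$;
- fewer than $Q$ are low at $x_+$.

We show that each has probability at most $e^{-L}/4$.

Suppose first that $Q\ge C_1L$. By Lemmas 1 and 2, the four counts are binomial. For some $\xi\asymp\min\{1,b\}$ with $\xi\le1$, the first two have mean at most $(1-\xi)Q$ and the last two have mean at least $(1+\xi)Q$. By Chernoff's bounds, each event has probability at most $e^{-\xi^2Q/4}$. Since $Q\ge\max\{C_1L,B/K'\}$, (3) and (6) give $\xi^2Q\ge c'\min\{C_1,C_2\}L$ for an absolute constant $c'$. This is enough when $C_1$ and $C_2$ are large.

Suppose now that $Q<C_1L$. Then $Q=\lfloor R/500\rfloor$, so $R\le1000Q<1000C_1L$ and $\ell\le7$. For $C_2$ large, $\eta^2t\ge C_2L/R\ge C_0\ell$. Each bad event requires at least $Q$ ballots on the wrong side of the threshold. By parts 1 and 3 of Lemma 2, its probability is at most
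$$2^Re^{-c\eta^2tQ}\le\exp\big(1000C_1L-cC_2L/1000\big)\le e^{-L}/4.$$

Outside the four events, $U_k(Q)$ and $V_k(Q)$ lie in $[x_-,x_+]$. Then $v_k\ge U_k(Q)\ge\theta_k-2\eta$. If $k$ is loose, $v_k=U_k(Q)\le\theta_k+2\eta$. If not,
$$v_k\le V_k(s)+4\eta\le V_k(Q)+4\eta\le\theta_k+6\eta.$$

*(b)* In each slot of its period, a pending ballot is delivered with probability at least $r\rho$. A ballot that stops being pending stays so for the rest of the sweep. There are at most six sweeps, and $K'R\le501(K+M+N)$ ballots. Some sweep is therefore irregular with probability at most $6K'Re^{-C_3\Gamma}\le e^{-3\Gamma}$.

Assume that all sweeps are regular. Then the scores of the shortlisted arms become public, which proves the claim if the final shortlist is $S$. Otherwise, at least $m'$ shortlisted arms $k$ are not loose. For each of them and each $j$ outside the shortlist,
$$v_j\le U_j(s)\le U_k(s)=v_k,$$
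and the claim follows.

*(c)* In each slot of its period, a pending ballot is sent with probability $r$ and delivered with probability at least $r\rho$. So it suffices to count delivered votes, at the cost of a factor $1/\rho$. Runs with an irregular sweep contribute at most $(6K'R)^2e^{-C_3\Gamma}\le1$ to the expectation.

Let $Y=K'Q/B$. If $Y\le2$, each sweep delivers at most $K'Q\le2B$ votes, and we are done.

Assume that $Y>2$. Then $Q\le\lceil C_1L\rceil$, since otherwise $Q=s\ge2$, which forces $s\le2B/K'$ and $Y\le2$. Hence
$$2<Y\le2C_1K'L/B.\tag{7}$$
It follows that $\log Y\le C'a'$, where $C'$ depends only on $C_1$.

A loose arm has at least $s$ ballots high at $x_+$, or at least $s$ ballots low at $x_-$. We apply Markov's inequality, part 1 of Lemma 2, (6), and $Q/s\le Y$. For $C_2$ large,
$$\mathbb P(k\text{ is loose})\le2\,\frac Qs\,e^{-c\sqrt{C_2}\,a'}\le\frac2{Y^2}.$$
We now count the votes.

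- In the first pass, lines 2 and 3 each deliver at most $(s-1)K'+m'+\lceil B\rceil=O(m'+B)$ votes.
- Line 4 delivers at most $Q$ votes per loose arm. In expectation, this is at most $2K'Q/Y^2\le B$ per pass.
- A second pass requires $B<K'$, hence $s=1$, and more than $B$ loose arms. Its probability is at most $2K'/(BY^2)$, and its lines 2 and 3 deliver at most $2K'$ votes. The product is $4B/Q^2\le4B$.

*(d)* The windows and sweeps take expected time at most a constant times
$$\frac wr\left[\frac1{\eta^2}\Big(\frac LR+\frac{a'^2}{a'+\ell}\Big)+\frac\Gamma\eta\right].$$
Since $K'R\ge J$, we have $w\le2K'R/J\lesssim1+(K'+B)/J$. This handles the terms in $L/R$ and $\Gamma/\eta$. It remains to bound
$$\frac{a'^2}{a'+\ell}+\frac BJ\cdot\frac{a'^2}{a'+\ell}+\frac{K'}J\cdot\frac{a'^2}{a'+\ell}.$$

Either $Y\le2$ or (7) holds, so $Y\lesssim e^{2a'}$. Thus $J/B\le K'R/B=e^\ell Y$ gives $\log(2+J/B)\lesssim a'+\ell$, which bounds the first term. The second is at most $K'L/J$, by (3). If $K'\le J$, the third is at most the first. Otherwise $L\ge\log K'$, so $a'\le\log(1+\sqrt{K'L})\lesssim L$, and the third is $O(K'L/J)$. ∎

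### A.3. Proof of Theorem 1

**The calls satisfy Lemma 3.** Either $G=J$ or $G<8m^2/\delta$. Each call in line 3 has $K'\le G$, so $K'\le J$ or $\log K'\le L_0$. The call in line 4 has $K'\le4m$, so $\log K'\le L_0$. If call $i\ge2$ takes place, then $\kappa_{i-1}>1$. This gives $M>8^{i-2}L_0\ge2^{i-1}$, so $B\ge1$. There are at most $3\Gamma$ calls, so Lemma 3(b) holds for all of them except with probability $3\Gamma e^{-3\Gamma}\le\delta/4$.

**Correctness.** Call a set *$(j,x)$-good* if it contains at least $j$ arms of mean at least $x$. Fix $m$ arms with the largest means, and let $m_0\in\{m-1,m\}$ be the number of them other than the parking arm.

In line 2, two of these $m_0$ arms share a group with probability at most $\binom m2/G\le\delta/8$. A worker owns at most $2K/J$ arms, so $D$ pulls are enough for all her groups. She gets fewer than $D$ pulls with probability at most $e^{-D/4}\le\delta/(16m)$, because $K>J$. A union bound over the $m_0$ relevant groups shows that $S$ is $(m_0,\theta_{(m)}-\epsilon/4)$-good after line 2, except with probability $\delta/4$ in total.

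Now consider a call to Elect on a $(j,x)$-good set, with $j\le m'$. Call arm $k$ *inaccurate* if $|v_k-\theta_k|>6\eta$. Suppose that $j$ fixed arms of mean at least $x$ are accurate, and that at most $m'-j$ arms are inaccurate. By Lemma 3(a) and Markov's inequality, this fails with probability at most
$$\Big(j+\frac{K'}{m'-j+1}\Big)e^{-L}.\tag{8}$$
If the $j$ fixed arms are all returned, the output is $(j,x)$-good. If one is not, all returned arms have score at least $x-6\eta$, and at least $j$ of them are accurate. In both cases the output is $(j,x-12\eta)$-good.

In line 3 we take $j=m_0$. Either $m'=|S|$ and nothing is discarded, or (8) is at most $(m+|S|/\kappa_i)e^{-L}\le\delta e^{-i}/4$. These probabilities sum to less than $\delta/4$. Adding the parking arm raises the count of good arms from $m_0$ to $m$. In line 4 we take $j=m$, and (8) is at most $5me^{-L_0-1}\le\delta/4$.

The total failure probability is at most $\delta$. The total loss is at most $\epsilon/4+0.12\,\epsilon(\pi^2/6+1)<\epsilon$. So all $m$ output arms are $(\epsilon,m)$-best.

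**Messages.** The last two calls have $m'\le3m$, and every earlier call has $m'\le3\kappa_i$. The $\kappa_i$ and the budgets $B$ both sum to $O(M)$. Lemma 3(c) gives $O(m+M)$ messages. ∎

### A.4. Proof of Theorem 2

Put $\Phi=H/J+a^2/\log(2+J/M)$, so that $\Psi(M)=\Phi/(2r)$. We must show that the expected time is $O(\Phi/(r\epsilon^2))$. Line 2 meets this bound, since $KL_0\asymp H$. We next bound the first parenthesis of (5) for each call.

**The call $i=1$.** By (3), $K'/\kappa_1\le\max\{1,KL_0/M\}\lesssim e^{2a}$. So $L\lesssim L_0+a$ and $K'L\lesssim(1+a)H$. Treating $a\le1$ and $a>1$ separately, we get $a'\lesssim a$. For the term $K'L/J$, there are three cases.

- If $a\le1$, then $K'L\lesssim H$.
- If $K'>J$, then $\log K'\le L_0$. As $\kappa_1\ge1/L_0$, we get $L\lesssim L_0$ and $K'L\lesssim H$.
- If $a>1$ and $K'\le J$, then $J/M\le(J/K')e^{2a}$, so $\log(2+J/M)\lesssim aJ/K'$. Hence $K'a/J\lesssim a^2/\log(2+J/M)$.

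In every case, the parenthesis is $O(\Phi)$.

**The calls $i\ge2$.** Here $K'\le3\kappa_{i-1}=24\kappa_i$ and $L\lesssim iL_0$. So $K'L\lesssim i8^{-i}\min\{H,M\}$, and (3) gives $a'^2\le K'L/B\lesssim i4^{-i}a^2$. Since $B\le M$, the parenthesis is $O(i4^{-i}\Phi)$. The factor $\eta^{-2}$ is $O(i^4/\epsilon^2)$, and $\sum_ii^54^{-i}$ converges.

**The final call.** Here $K'L\lesssim H$ and $B=M$, so the parenthesis is $O(\Phi)$.

**The remaining terms of (5).** Over all calls, $\sum1/\eta\lesssim\Gamma^3/\epsilon$. These terms therefore total at most a constant times
$$\frac1{r\epsilon^2}\cdot\epsilon\Gamma^4\Big(1+\frac{K+M}J\Big).$$
By (1) and (3), $\epsilon\Gamma^4\lesssim a^2/\Gamma\le a^2/\log(2+J/M)$ and $\epsilon\Gamma^4(K+M)\lesssim H$. So this is $O(\Phi/(r\epsilon^2))$. ∎

### A.5. Proof of Theorem 3

Suppose that a protocol with budget $M$ has worst-case expected time at most $c_1\Psi(M)/\epsilon^2$. We show that its transcript carries too little information to be correct.

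**Step 1: reduction to private samples.** Let $T=\lfloor8c_1\Psi(M)/\epsilon^2\rfloor$ and $D_n=2p_nT+\log(8N)$. Stop the protocol after $T$ slots. Let $W$ consist of all coins and all activations in these slots, and reveal $W$ to everybody. If some player $n$ has more than $D_n$ activations, abort at once.

By Markov's inequality, the truncation affects a run with probability at most $1/8$. The same holds for the abort, by a union bound and $\mathbb P(\mathrm{Bin}(T,p)>2pT+u)\le e^{-u}$.

Give each player $n$ an independent private table $X^n$ of Bernoulli rewards, indexed by slot and arm. She reads it when she does not collide, and takes $0$ otherwise. Players who do not collide use distinct arms, so the law of the run is unchanged. Let $\Pi$ be the transcript of all attempted messages, with their senders and times, and make it public. By Assumption 3, a player's behavior is now a function of $W$, her own table and the earlier transcript. The output is a function of $(W,\Pi)$.

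Put $\lambda=\log\frac{1+4\epsilon}{1-4\epsilon}\in[8\epsilon,9\epsilon]$, $\tau_n=\lambda^2D_n$ and $\gamma=10^{-5}$. The $\tau_n$ are nonincreasing. If $c_0$ and $c_1$ are small enough, (1), (2) and (3) give
$$\sum_{n\le h}\tau_n\le\gamma\left(H+\frac{ha^2}{\log(2+h/M)}\right)\qquad\text{for all }h\le N.\tag{9}$$

**Step 2: the information needed.** For $I\subseteq\{2,\dots,K\}$, let $\theta^I$ give mean $1/2$ to arm 1, mean $1/2+2\epsilon$ to the arms of $I$, and mean $1/2-2\epsilon$ to the others. Let $\mathbb P_I$ be the corresponding law of $(W,\Pi)$. The only correct output is $I\cup\{1\}$ if $|I|=m-1$, and $I$ if $|I|=m$.

For $|I|=m-1$, let $E_I$ be the event that the output is $I\cup\{1\}$. Then $\mathbb P_I(E_I)\ge1/2$. For $|I'|=m$, the $m$ events $E_{I'\setminus\{k\}}$, $k\in I'$, are disjoint errors under $\mathbb P_{I'}$. So the average of $\mathbb P_{I\cup\{k\}}(E_I)$ over all pairs $(I,k)$ is at most $\delta/m$. By data processing,
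$$\mathrm{KL}(\mathbb P_I\|\mathbb P_{I\cup\{k\}})\ge\tfrac12\log\frac1{\mathbb P_{I\cup\{k\}}(E_I)}-\log2.$$
By Jensen's inequality and $\delta\le1/16$, the average divergence is at least $\frac14\log(m/\delta)$. Each $I$ has $K-m\ge K/2$ choices of $k$, so some $I$ satisfies
$$\sum_k\mathrm{KL}(\mathbb P_I\|\mathbb P_{I\cup\{k\}})\ge H/8.\tag{10}$$
Fix this $I$. From now on, $k$ ranges over $\{2,\dots,K\}\setminus I$, and $\mathbb P$ and $\mathbb E$ refer to $\theta^I$.

**Step 3: one player at a time.** Given $W$, the tables that produce a given transcript form a product set $\mathcal R_1\times\dots\times\mathcal R_N$. Here $\mathcal R_n$ consists of the tables with which player $n$ speaks and stays silent as that transcript prescribes. The log-likelihood ratio of a transcript is therefore a sum over the players.

Let $\mathbb P^{k,n}$ be the law of $(W,\Pi)$ when $X^n$ is drawn from $\theta^{I\cup\{k\}}$ and all other tables from $\theta^I$. The $n$-th summand is the log-likelihood ratio of $\mathbb P_I$ to $\mathbb P^{k,n}$. Taking expectations,
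$$\sum_k\mathrm{KL}(\mathbb P_I\|\mathbb P_{I\cup\{k\}})=\sum_n\mathcal I_n,\qquad \mathcal I_n:=\sum_k\mathrm{KL}(\mathbb P_I\|\mathbb P^{k,n}).\tag{11}$$

Fix $n$, and condition on $\mathcal G=(W,(X^{n'})_{n'\ne n})$. The transcript is then a function of the rewards that player $n$ reads. Let $\Lambda_k$ be the likelihood ratio of these rewards, for $\theta^{I\cup\{k\}}$ against $\theta^I$. Each reward of arm $k$ adds $\pm\lambda$ to $\log\Lambda_k$, with mean $-4\epsilon\lambda\ge-\lambda^2/2$.

Let $f(x)=x-1-\log x$, which is convex and nonnegative. A KL divergence is the expectation of $f$ at the likelihood ratio, so
$$\sum_k\mathbb E[f(\Lambda_k)\mid\mathcal G]\le\tau_n/2,\qquad\text{and hence}\qquad\mathcal I_n\le\tau_n/2.\tag{12}$$

**Step 4: silence is controlled by speech.** Let $A_n$ be the event that player $n$ ever speaks. We claim that
$$\mathcal I_n\le(9+32\tau_n)\,\mathbb E\Big[\mathbf 1_{A_n}\sum_kf(\Lambda_k)\Big]+\tau_n\mathbb P(A_n).\tag{13}$$

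On $A_n^c$, the transcript is determined by $\mathcal G$. Consider an observer who knows $\mathcal G$, sees all the rewards of player $n$ on $A_n$, and sees a blank on $A_n^c$. This observer can reconstruct $\Pi$.

Put $\pi=\mathbb P(A_n\mid\mathcal G)$ and $\pi_k=\mathbb E[\Lambda_k\mathbf 1_{A_n}\mid\mathcal G]$. The observer's conditional divergence for arm $k$ is $\alpha_k+\beta_k$, where
$$\alpha_k=\mathbb E[f(\Lambda_k)\mathbf 1_{A_n}\mid\mathcal G],\qquad\beta_k=(1-\pi)f(x_k),\qquad x_k=\frac{1-\pi_k}{1-\pi}.$$
If $\pi\in\{0,1\}$, then $\beta_k=0$. Otherwise, Jensen's inequality and (12) give $\sum_k\beta_k\le\tau_n/2$. This is at most $\tau_n\pi$ when $\pi>1/2$.

Suppose that $0<\pi\le1/2$. Jensen's inequality and $f(x)\ge(\sqrt x-1)^2$ give
$$\alpha_k\ge\pi f(\pi_k/\pi)\ge(\sqrt{\pi_k}-\sqrt\pi)^2\ge(\pi_k-\pi)^2/4.$$

- If $x_k\ge1/2$, then $f(x_k)\le(x_k-1)^2$. So $\beta_k\le2(\pi_k-\pi)^2\le8\alpha_k$.
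- If $x_k<1/2$, then $\pi_k-\pi=(1-\pi)(1-x_k)>1/4$. So $\alpha_k\ge1/64$ and $\beta_k\le\tau_n/2\le32\tau_n\alpha_k$.

Summing over $k$ and averaging over $\mathcal G$ proves (13).

**Step 5: players with few samples.** Let $Z$ be the Euclidean norm of the vector $(\log\Lambda_k)_k$, and let $g(u)=e^u-1-u$. Expanding the exponential,
$$\sum_kf(\Lambda_k)\le\sum_{j\ge2}\frac1{j!}\sum_k|\log\Lambda_k|^j\le g(Z).$$

We use the following case of Pinelis (1994, Theorem 3.5). If a martingale in a Hilbert space starts at $0$ and has at most $d$ increments, each of norm at most $\beta$, then its norm exceeds $u$ with probability at most $2e^{-u^2/(2d\beta^2)}$.

Given $\mathcal G$, our vector is such a martingale, with $d=D_n$ and $\beta=5\lambda/4$, plus a drift of norm at most $\tau_n/2$. Hence
$$\mathbb P(Z>u)\le2e^{-u^2/(16\tau_n)}\qquad\text{for }u\ge\tau_n.$$

Set $z=\sqrt{128\gamma}\,a\le a/2$ and $\tau_*=\min\{z,z^2\}/32$. Call player $n$ *light* if $\tau_n\le\tau_*$. For a light player, put $y_n=z^2/(32\tau_n)\ge\max\{1,z\}$. We have $g'(u)\le ue^u$, and $u\le u^2/(32\tau_n)$ for $u\ge z$. Therefore
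$$\mathbb E[g(Z)\mathbf 1_{A_n}]\le g(z)\mathbb P(A_n)+\int_z^\infty2ue^{-u^2/(32\tau_n)}du=g(z)\mathbb P(A_n)+\frac{z^2}{y_n}e^{-y_n}.$$
Insert this into (13), using $9+32\tau_n\le9+z\le10y_n$ and $\tau_n\le g(z)$:
$$\mathcal I_n\le(10+z)g(z)\,\mathbb P(A_n)+10z^2e^{-y_n}.\tag{14}$$

We sum the two terms of (14) over the light players. For the first, $\sum_n\mathbb P(A_n)\le M$, and (3) gives
$$(10+z)g(z)M\le5z^2e^{2z}M\le640\gamma a^2e^aM\le640\gamma H.$$
For the second, (9) and monotonicity give $\tau_n\le2\gamma\max\{H/n,\ a^2/\log(2+n/M)\}$. So
$$y_n\ge\min\Big\{\frac{z^2n}{64\gamma H},\ 2\log(2+n/M)\Big\}.$$
Comparing sums with integrals,
$$\sum_{n\text{ light}}z^2e^{-y_n}\le z^2\sum_{n\ge1}\Big(e^{-z^2n/(64\gamma H)}+(2+n/M)^{-2}\Big)\le64\gamma H+\frac{z^2M}2\le128\gamma H.$$
The light players thus contribute at most $1920\gamma H$ to (11).

**Step 6: the other players.** If there are any, they are players $1,\dots,h$ for some $h$. Let $\Sigma=\sum_{n\le h}\tau_n>h\tau_*$ and $\omega=\gamma a^2/\log(2+h/M)$. Inequality (9) reads $\Sigma\le\gamma H+h\omega$.

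If $\omega\le\tau_*/2$, then $h\omega\le\Sigma/2$, so $\Sigma\le2\gamma H$. Otherwise,
$$\log(2+h/M)<2\gamma a^2/\tau_*=\max\{1,z\}/2.$$
Since $\log2>1/2$, this forces $z>1$ and $h\le Me^{z/2}\le Me^a$. Then $h\omega\le2\gamma H$ by (3), so $\Sigma\le3\gamma H$. By (12), these players contribute at most $2\gamma H$ in either case.

The sum (11) is therefore at most $1922\gamma H<H/8$, which contradicts (10). ∎

### A.6. Proofs of Corollaries 1 and 2

**Corollary 1.** The lower bound is Theorem 3. Write the bound of Theorem 1 as $C'(m+M)$ with $C'\ge1$, and let $C=2C'$. For $M\ge Cm$, condition (1) also holds for $M/C$, and OrderedVoting$(M/C)$ has budget $M$.

It satisfies Assumption 3, because each arm played is either determined by the coins and the earlier messages, or played by nobody else. Replacing $M$ by $M/C$ multiplies $a$ by at most $\sqrt C$, by concavity, and increases $\log(2+J/M)$. So $\Psi(M/C)\le C\Psi(M)$, and Theorem 2 concludes. ∎

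**Corollary 2.** With $P_J=Jp$, the expression in (2) decreases in $J$, so its minimum is at $J=N$. Multiplying Corollary 1 by $Np$ gives the formula.

For the second claim, let $\varphi(y)=y/\log(2+y)$, $x=H/M$ and $y_0=1+x/\log(2+x)$. Treating $x\le1$ and $x>1$ separately gives $\varphi(y_0)\asymp x/a^2$. The sample complexity is therefore of order
$$\frac H{\epsilon^2}\left(1+\frac{\varphi(N/M)}{\varphi(y_0)}\right).$$
The function $\varphi$ is increasing, and $\sqrt u\,\varphi(y)\lesssim\varphi(uy)\le u\,\varphi(y)$ for $u\ge1$. So the ratio is bounded if and only if $N/M=O(y_0)$. ∎
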